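# On Estimating and Locating the Largest Submatrix of Ones from a Noisy Binary Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown $n\times n$ binary matrix $X$ is observed after its entries have been flipped independently with a fixed probability. Sun and Nobel showed that the largest square of 1s in the observation has logarithmic size, whatever $X$ may be. We ask what the observation reveals about the largest square of 1s in $X$ itself, when nothing is assumed about $X$. Suppose that this square has side $l$, where $\ln^6 n\le l\le n^{2/3}$. We show that the largest square whose existence can always be certified has side of order $\sqrt{l\ln l}$, independently of $n$, and we find the constant to within a factor of two. The largest square of 1s that can always be located is much smaller, with side of order $(l/\ln n)^{1/4}$, and we find the exact limit of the optimal success probability. The best approximation ratio for $l$ has order $\sqrt n/\ln n$. We also determine the corresponding rate for the longest frequent itemset of a tall matrix. The main new tool is a bound on the number of nearly complete submatrices in a matrix with no large square of 1s.

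## 1 Introduction

Submatrices of 1s are the basic patterns sought in binary data. They appear as frequent itemsets in transaction data and as bicliques in bipartite graphs. When the data are noisy, the patterns of interest belong to an underlying matrix that is never seen.

Sun and Nobel [17] studied this situation under a model in which each entry is flipped independently. Their Proposition 3 holds for every underlying matrix, and states that the squares of 1s in the observation have logarithmic size. Their Theorem 4 shows that an error-tolerant search recovers a block of 1s, but it assumes that every entry outside the block is 0. This leaves a natural question. If the underlying matrix is arbitrary, how much can any method learn about its largest square of 1s?

This paper answers the question, which to our knowledge has not been considered before. Roughly speaking, a square of side $l$ can be imitated by a region in which 0s occur with density $\epsilon\approx l^{-1/2}$. Such a region contains no square of 1s with side much above $1/\epsilon$. A square chosen from it without knowledge of the 0s is likely to contain one as soon as its side exceeds $1/\sqrt\epsilon$. We show that these two obstructions govern the problem, logarithmic factors included.

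### 1.1 Overview

The model is described in the next section. Section 3 treats testing and estimation of the size of the largest square of 1s. Section 4 treats frequent itemsets in tall matrices, and Section 5 concerns recovery. Proofs are given in Sections 6–9.

## 2 Motivation and Background

### 2.1 The Noise Model

Fix $p\in(0,1/2)$. We observe $Y=X\oplus Z$, where $X$ is an unknown binary matrix, the entries of $Z$ are independent Bernoulli($p$), and $\oplus$ is addition modulo two. The same model arises when transactions are randomized deliberately to protect privacy [15]. As in [17], $M(X)$ denotes the side of the largest square submatrix of 1s in $X$, and we identify a submatrix with its index set $C=A\times B$. Constants may depend on $p$, and procedures may be randomized.

We take $p$ to be known, and some such assumption is necessary. The all-1s matrix with noise level $p$ produces the same observations as a suitable Bernoulli matrix with noise level $p'<p$, and the latter has $M(X)=O(\ln n)$ with high probability.

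Define
$$w_{ij}=\frac{1-p-y_{ij}}{1-2p},\qquad \sigma^2=\frac{p(1-p)}{(1-2p)^2}.$$
The variables $w_{ij}$ are independent, with mean $1-x_{ij}$ and variance $\sigma^2$. They are bounded, so their cumulant generating functions have bounded third derivatives. Hence there is a constant $c_0$ such that, for all real $t$,
$$E\exp\{t(w_{ij}-Ew_{ij})\}\le \exp\{\tfrac12\sigma^2t^2(1+c_0|t|)\}. \tag{1}$$

**Definition:** Let $D(C)$ be the fraction of 0s of $X$ in $C$, and let $\hat D(C)$ be the average of $w_{ij}$ over $C$. Let $\hat D_l$ be the minimum of $\hat D(C)$ over all $l\times l$ submatrices.

Suppose that $X$ is $n\times n$. Hoeffding's inequality [8], applied to a square of 1s, shows that
$$P\big(\hat D_l>l^{-1}\ln n\big)\le \exp\{-2(1-2p)^2\ln^2 n\}\qquad\text{whenever } M(X)\ge l. \tag{2}$$

### 2.2 Bipartite Graphs

The condition $M(X)<s$ says that the bipartite graph with adjacency matrix $X$ contains no $K_{s,s}$. The theorem of Kővári, Sós and Turán [10] bounds the density of every large submatrix of such a matrix. In the presence of noise we also need to know how many submatrices can come close to this bound, since each of them has a chance of looking complete.

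Our interest is in statistical limits. The procedures below use exhaustive search, and we do not address computation.

## 3 Size of the Largest Submatrix of 1s: Square Case

In this section $X$ is $n\times n$. We ask when a matrix containing a square of 1s of side $l$ can be told apart from every matrix containing none of side $s$.

**Definition:** Let
$$R_n(l,s)=\inf_\psi\Big\{\max_{M(X)<s}P(\psi(Y)=1)+\max_{M(X)\ge l}P(\psi(Y)=0)\Big\},$$
where the infimum is over all tests.

We begin with a deterministic counting lemma.

**Lemma 1.** *Suppose that $M(X)<s$. Let $0<\eta<1/2$ satisfy $\eta s\ge\ln n$, and put $r=\lceil s/\eta\rceil$ and $\lambda=s/(1-2\eta)$. If $r\le l\le n$, then*
$$\sum_{C}e^{-2\lambda l D(C)}\le n^{r}\Big(\frac{es}{l}\Big)^{2l},$$
*where the sum is over all $l\times l$ submatrices.*

The total number of $l\times l$ submatrices is $\binom nl^2$, but the dimension enters Lemma 1 only through the factor $n^{r}$, whose exponent is of order $s$. The lemma yields the following probability bound.

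**Proposition 1.** *Under the conditions of Lemma 1, for every $x\ge0$ and $0<\theta\le1$,*
$$\ln P(\hat D_l\le x)\le \theta(r\ln n+2\lambda lx)+2l\Big(\ln\frac{en}{l}-\theta\ln\frac ns\Big)+2\sigma^2\theta^2\lambda^2\Big(1+\frac{2c_0\lambda}{l}\Big). \tag{3}$$

For the converse we hide a square of 1s in a matrix with few 0s, keeping the expected row and column sums unchanged.

**Definition:** Let $l\le N/2$, $\rho=l/N$ and $0<\epsilon\le1/2$. Under the law $\Pi_0$, the entries of an $N\times N$ matrix $X$ are independent, and each is 0 with probability $\epsilon$. Under $\Pi_1$, we first choose independent uniform $l$-sets $A,B\subseteq[N]$ and put
$$u_i=\frac{I\{i\in A\}-\rho}{1-\rho},\qquad v_j=\frac{I\{j\in B\}-\rho}{1-\rho}.$$
The entries are then independent, and $x_{ij}=0$ with probability $\epsilon(1-u_iv_j)$.

Under $\Pi_1$ the submatrix $A\times B$ consists of 1s, so $M(X)\ge l$. Under $\Pi_0$ the first moment bound gives
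$$\Pi_0(M(X)\ge s)\le \exp\{s(2\ln(eN/s)-\epsilon s)\}. \tag{4}$$

**Lemma 2.** *Fix $0<\gamma<1$. Suppose that $N/l\to\infty$ and $l/\ln N\to\infty$, and let $\epsilon=2\gamma\sigma\sqrt{\ln(N/l)/l}$. Then the total variation distance between the laws of $Y$ under $\Pi_0$ and $\Pi_1$ tends to zero.*

To state the main result, define
$$\Lambda=\min\{\ln(n/l),\ \ln\sqrt l\,\},\qquad s_*=\frac{\sqrt l\,(\Lambda+\ln\sqrt l\,)}{2\sigma\sqrt\Lambda}.$$

**Theorem 1.** *Suppose that $l=o(n)$ and $l\ln l/\ln^2n\to\infty$. Fix $0<\delta<1$.*

*a. If $s\le(1-\delta)s_*$, then $R_n(l,s)\to0$. This is achieved by the test $\psi=I\{\hat D_l\le l^{-1}\ln n\}$.*

*b. If $s\ge(2+\delta)s_*$, then $R_n(l,s)\to1$.*

The threshold changes form at $l=n^{2/3}$:
$$s_*=\frac1\sigma\sqrt{\frac{l\ln l}{2}}\quad\text{if } l\le n^{2/3},\qquad\quad s_*=\frac{\sqrt l\,\ln(n/\sqrt l\,)}{2\sigma\sqrt{\ln(n/l)}}\quad\text{if } l\ge n^{2/3}.$$
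In the first range it does not depend on $n$. Once the matrix has more than $l^{3/2}$ rows and columns, the additional multiple comparisons cost nothing. A union bound over all submatrices would lose a factor of order $\sqrt{\ln n/\ln l}$.

**Definition:** A statistic $U(Y)$ is an *upper confidence bound* if $\min_XP(U(Y)\ge M(X))\to1$. Let $K(Y)$ be the largest $l$ such that $\hat D_l\le l^{-1}\ln n$, or 0 if there is none.

By (2), $K$ is an upper confidence bound. It is optimal up to constants in the following two senses.

**Corollary 1.** *a. Let $s/\ln n\to\infty$ and fix $0<\delta<\sigma^2/4$. With probability tending to one, uniformly over $X$ with $M(X)<s$,*
$$K(Y)\le(\sigma^2+\delta)\,\frac{s^2}{\ln s}.$$
*If also $s\le n^{1/3}$, then no upper confidence bound has this property with $\sigma^2/4-\delta$ in place of $\sigma^2+\delta$.*

*b. There are constants $c_1,c_2>0$ such that, with probability tending to one, uniformly over all $X$,*
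$$K(Y)\le c_1\,(M(X)+1)\,\frac{\sqrt n}{\ln n},$$
*and no upper confidence bound has this property with $c_2$ in place of $c_1$.*

**Remarks:** We do not close the factor of two in Theorem 1. It comes from the familiar gap between the Kővári–Sós–Turán bound and the first moment bound (4). We also leave open the range $l\ln l=O(\ln^2n)$.

The approximate frequent itemset criterion of Liu *et al.* [12], used in [17], requires each row and column of a submatrix to have a fraction at least $\tau$ of 1s. For $l\le n^{2/3}$ it attains the rate of Theorem 1 if $\tau=1-p-\sqrt{(\ln l)/l}$. Indeed, an $l\times l$ square of 1s meets the criterion with probability at least $1-2/l$. On the other hand, (3) with $\theta=1$, $\eta=1/4$ and $x=(1-p-\tau)/(1-2p)$ shows that, with probability tending to one, no $l\times l$ submatrix meets it when $M(X)<c\sqrt{l\ln l}$ and $c$ is small.

The closest earlier work concerns detection of a submatrix planted in a homogeneous background. Butucea and Ingster [3] found the sharp boundary for Gaussian matrices, and Goswami and Mukherjee [7] recently obtained sharp asymptotics for the risk. Arias-Castro and Verzelen [2] and Chhor and Knight [5] treat graphs and bipartite graphs. In these papers the null hypothesis has no structure, whereas ours contains every $K_{s,s}$-free graph. Agrimonti *et al.* [1] allow an arbitrary background, but plant the biclique at random and observe it without noise.

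Lemma 2 is a Bernoulli version of known lower bounds. Its constant is that of [3], its proof uses the truncation method of [3] and of Perry *et al.* [13], and the centering of $u$ and $v$ is as in degree-balanced block models [4]. Lemma 1 combines the double count of [10] with the idea, going back to Kleitman and Winston [9], of describing a large set through a small subset.

## 4 Non-Square Matrices

In frequent itemset mining the number of transactions is usually far larger than the length of the itemsets sought. One may hope that the additional rows remove the square root loss in Theorem 1. We show that polynomially many rows gain only a logarithmic factor.

**Definition:** Let $X$ be $m\times n$, with $n\ge2$. The *frequency* of a set $B$ of columns is the fraction of rows of $X$ that equal 1 throughout $B$. Let $I_\alpha(X)$ be the largest size of a set with frequency at least $\alpha$. For fixed $0<\beta<\alpha<1$, define $R_{m,n}(l,s)$ in the same way as $R_n(l,s)$, with the hypotheses $I_\beta(X)<s$ and $I_\alpha(X)\ge l$.

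**Theorem 2.** *There are constants $c_3,c_4>0$, depending only on $p,\alpha,\beta$, with the following property. Suppose that $m\to\infty$, $1\le s\le l\le n$ and $l\ln n\le\sqrt m$.*

*a. If $s\le c_3\sqrt{l\ln^3m}$, then $R_{m,n}(l,s)\to0$.*

*b. If $s\ge c_4\sqrt{l\ln^3m}$, then $R_{m,n}(l,s)\to1$.*

Estimating the frequency of a single itemset of length $l$ is the noisy population recovery problem. Polyanskiy *et al.* [14] and De *et al.* [6] showed that constant accuracy requires $\exp(\Theta(l^{1/3}))$ rows. This corresponds to the endpoint $s\asymp l$ of Theorem 2. The theorem describes what can still be learned from fewer rows. Its proof uses the established methods of Chebyshev approximation and moment matching [11, 18].

## 5 Recovery

We return to $n\times n$ matrices. Given that $M(X)\ge l$, we wish to name a submatrix that consists entirely of 1s in $X$.

**Definition:** Let
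$$Q_n(l,k)=\sup_{\hat C}\ \min_{M(X)\ge l}P\big(D(\hat C)=0\big),$$
where the supremum is over all procedures that select a $k\times k$ submatrix $\hat C$ on the basis of $Y$.

**Theorem 3.** *Suppose that $l=o(n)$ and $l/\ln^5n\to\infty$. If*
$$2\sigma k^2\sqrt{\frac{\ln(n/l)}{l}}\to t\in[0,\infty],$$
*then $Q_n(l,k)\to e^{-t}$.*

For $0<t<\infty$, an optimal procedure finds the $l\times l$ submatrix of $Y$ with the most 1s and returns a random $k\times k$ part of it.

Theorem 4 of [17] recovers nearly all of a block when the background is 0. With an arbitrary background, the side that can be recovered without error falls to order $(l/\ln(n/l))^{1/4}$. By Theorem 1, one can therefore be confident that a square of side $l^{1/2}$ exists while being unable to locate one of side $l^{1/4}$.

## 6 Proofs of Preliminary Results

### 6.1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1:** Let $B$ be any set of at least $r$ columns, and put $d_i=D(\{i\}\times B)$. We claim that
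$$\sum_{i=1}^ne^{-\lambda d_i}\le s. \tag{5}$$
Let $\pi_i$ be the probability that row $i$ equals 1 throughout a uniform $s$-subset of $B$. Since $M(X)<s$, we have $\sum_i\pi_i\le s-1$. If $d_i\le\eta$, then
$$\pi_i=\prod_{j=0}^{s-1}\Big(1-\frac{d_i|B|}{|B|-j}\Big)\ge\Big(1-\frac{d_i}{1-\eta}\Big)^s\ge\exp\Big\{-\frac{sd_i}{1-\eta-d_i}\Big\}\ge e^{-\lambda d_i},$$
where we used $s\le\eta|B|$ and $1-x\ge e^{-x/(1-x)}$. The rows with $d_i>\eta$ contribute at most $ne^{-\eta s}\le1$ to the sum. This proves (5).

Summing over $l$-sets $A$ of rows, we obtain
$$\sum_Ae^{-\lambda lD(A\times B)}=\sum_A\prod_{i\in A}e^{-\lambda d_i}\le\frac{s^l}{l!}\le\Big(\frac{es}{l}\Big)^l. \tag{6}$$
The same bound holds with rows and columns interchanged.

For every $l\times l$ submatrix $A\times B$ there is an $r$-set $B_0\subseteq B$ with $D(A\times B_0)\le D(A\times B)$. Therefore
$$\sum_{A,B}e^{-2\lambda lD(A\times B)}\le\sum_{|B_0|=r}\ \sum_Ae^{-\lambda lD(A\times B_0)}\sum_Be^{-\lambda lD(A\times B)}.$$
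Apply the transpose of (6) to the innermost sum, and then (6) to the sum over $A$. There are at most $n^r$ choices of $B_0$. ■

**Proof of Proposition 1:** Markov's inequality and (1), with $t=-2\theta\lambda/l$, give
$$P(\hat D(C)\le x)\le\exp\big\{2\theta\lambda lx-2\theta\lambda lD(C)+2\sigma^2\theta^2\lambda^2(1+2c_0\lambda/l)\big\}.$$
There are at most $(en/l)^{2l}$ submatrices $C$. By Hölder's inequality and Lemma 1,
$$\sum_Ce^{-2\theta\lambda lD(C)}\le\Big[n^r\Big(\frac{es}{l}\Big)^{2l}\Big]^\theta\Big(\frac{en}{l}\Big)^{2l(1-\theta)}.$$
The union bound now yields (3). ■

### 6.2 Proof of Lemma 2

Let $P_0$ be the law of $Y$ under $\Pi_0$, and let $P_C$ be its law under $\Pi_1$ given $C=A\times B$. Under $P_0$ each entry is 0 with probability $\bar p=p+(1-2p)\epsilon$. Note that $\epsilon\to0$. Put $\Lambda_0=\ln(N/l)$ and
$$\xi_{ij}=\frac{y_{ij}-(1-\bar p)}{\sqrt{\bar p(1-\bar p)}},\qquad \mu=\frac{(1-2p)\epsilon}{\sqrt{\bar p(1-\bar p)}},\qquad f_{ij}=\mu u_iv_j.$$
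Under $P_0$ the $\xi_{ij}$ are independent and uniformly bounded, with mean 0 and variance 1. Moreover $|f_{ij}|\le\mu\to0$, and
$$L_C:=\frac{dP_C}{dP_0}=\prod_{i,j}(1+f_{ij}\xi_{ij}),\qquad S:=\sum_{i,j}f_{ij}^2=\frac{\mu^2l^2}{(1-\rho)^2}=(4\gamma^2+o(1))\,l\Lambda_0.$$

By Taylor expansion, $\ln L_C$ has mean $(1/2+O(\mu))S$ and variance $O(S)$ under $P_C$. We may therefore choose $\kappa\to0$ so that the event $\Gamma_C=\{\ln L_C\le(1/2+\kappa)S\}$ satisfies $P_C(\Gamma_C)\to1$. Let $L$ and $\tilde L$ be the averages over $C$ of $L_C$ and of $\tilde L_C=L_CI\{\Gamma_C\}$. Then $\tilde L\le L$, $E_0L=1$ and $E_0\tilde L\to1$. It suffices to show that
$$\limsup E_0\tilde L^2\le1, \tag{7}$$
for then $E_0|L-1|\le E_0(L-\tilde L)+E_0|\tilde L-1|\to0$.

Let $C'=A'\times B'$ be an independent copy of $C$, and define
$$a=\frac{|A\cap A'|-\rho l}{(1-\rho)l},\qquad b=\frac{|B\cap B'|-\rho l}{(1-\rho)l}.$$
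These variables are independent and lie in $[-\rho/(1-\rho),1]$, and $\sum f_{ij}f'_{ij}=Sab$. The Chernoff bounds for the binomial distribution also hold for the hypergeometric distribution [8]. Thus, with $h(t)=(1+t)\ln(1+t)-t$,
$$P(|a|\ge x)\le2\exp\{-\rho l\,h((1-\rho)x/\rho)\}. \tag{8}$$
Fix $0<\delta<1/32$. The quantity $E_0\tilde L^2$ is the average of $E_0\tilde L_C\tilde L_{C'}$ over pairs $(C,C')$. Since eventually $a,b>-\delta$, the following two cases cover all pairs.

**Case 1: $\min(|a|,|b|)\le\delta$.** Let $\phi(x)=x\min(x,\delta)$. Then $ab\le\phi(|a|)+\phi(|b|)$, so
$$E_0\tilde L_C\tilde L_{C'}\le\prod_{i,j}(1+f_{ij}f'_{ij})\le e^{Sab}\le e^{S\phi(|a|)}e^{S\phi(|b|)}.$$
We have $h(t)\ge\frac t2\ln(1+t)$. Also, by concavity and monotonicity, for small $\rho$ and all $x\ge0$,
$$\ln\Big(1+\frac{x}{2\rho}\Big)\ge\frac{\min(x,\delta)}{\delta}\ln\Big(1+\frac{\delta}{2\rho}\Big)\ge\frac{\min(x,\delta)}{2\delta}\,\Lambda_0.$$
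Since eventually $S\le4l\Lambda_0$, inequality (8) gives
$$P(|a|\ge x)\le2\exp\Big\{-\frac{l\Lambda_0\phi(x)}{8\delta}\Big\}\le2\exp\Big\{-\frac{S\phi(x)}{32\delta}\Big\}.$$
Integrating this tail bound shows that $Ee^{S\phi(|a|)}\le1+64\delta/(1-32\delta)$. The contribution of Case 1 is at most the square of this number.

**Case 2: $a,b>\delta$.** Uniformly for $0\le q\le1$ and $|f|,|f'|\le\mu$,
$$E_0\big[(1+f\xi)^q(1+f'\xi)^q\big]=1+q^2ff'-\tfrac12q(1-q)(f^2+f'^2)+O\big(\mu(f^2+f'^2)\big).$$
On $\Gamma_C\cap\Gamma_{C'}$ we have $L_CL_{C'}\le e^{(1+2\kappa)S}$. It follows that
$$E_0\tilde L_C\tilde L_{C'}\le e^{(1-q)(1+2\kappa)S}E_0(L_CL_{C'})^q\le\exp\big\{S\big((1-q)^2+q^2ab+o(1)\big)\big\}.$$
Take $q=1/(1+ab)$. Then
$$(1-q)^2+q^2ab=\frac{ab}{1+ab}\le\frac{\sqrt{ab}}{2}\le\frac{a+b}{4},$$
and so $E_0\tilde L_C\tilde L_{C'}\le\exp\{(\gamma^2+o(1))\,l\Lambda_0(a+b)\}$. By (8), each value of $(a,b)$ in this case has probability at most $\exp\{-(1-o(1))\,l\Lambda_0(a+b)\}$, uniformly. There are at most $(l+1)^2$ such values and $\gamma<1$, so the contribution of Case 2 tends to zero.

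Letting $\delta\to0$ gives (7). ■

## 7 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(a):** The assumptions imply that $\Lambda\to\infty$ and $l\Lambda/\ln^2n\to\infty$. By monotonicity we may take $s=\lfloor(1-\delta)s_*\rfloor$. Put
$$\eta=\frac\delta4,\qquad x=\frac{\ln n}{l},\qquad\theta=\frac{2\Lambda}{\Lambda+\ln\sqrt l}\le1.$$
Then $\lambda\le(1-\delta/2)s_*$. Considering the two possible values of $\Lambda$, one finds that
$$\sigma\theta s_*=\sqrt{l\Lambda}\qquad\text{and}\qquad\theta\ln(n/\sqrt l\,)-\ln(n/l)=\Lambda.$$
In particular $s/\ln n\to\infty$. Also $s\le\sqrt l\ln l$ for large $n$, so the conditions of Proposition 1 hold.

The first term in (3) is $O(\theta s_*\ln n)=o(l\Lambda)$. Since $\theta\ln\ln l=o(\Lambda)$, the second is at most $-(2-o(1))\,l\Lambda$. The third is at most $(2+o(1))(1-\delta/2)^2\,l\Lambda$. Hence $P(\psi=1)\to0$ uniformly over $M(X)<s$. The other error probability tends to zero by (2). ■

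**Proof of Theorem 1(b):** We may take $s=\lceil(2+\delta)s_*\rceil$. Let $N=\min(n,\lceil l^{3/2}\rceil)$, so that $\ln(N/l)=(1+o(1))\Lambda$. Choose $\gamma<1$ with $\gamma(2+\delta)>2$. Draw an $N\times N$ corner of $X$ from $\Pi_0$ or $\Pi_1$, with $\epsilon$ as in Lemma 2, and set all other entries to 0. Eventually $s\ge e\sqrt l$, and therefore
$$2\ln(eN/s)\le(2+o(1))(\Lambda+\ln\sqrt l\,),\qquad\epsilon s=(\gamma(2+\delta)+o(1))(\Lambda+\ln\sqrt l\,).$$
By (4), $M(X)<s$ with probability tending to one under $\Pi_0$, while $M(X)\ge l$ under $\Pi_1$. By Lemma 2, the two error probabilities of any test have sum at least $1-o(1)$. ■

**Proof of Corollary 1(a):** Choose $\eta$ so that $\sigma^2(1-2\eta)^{-2}<\sigma^2+\delta$. For $(\sigma^2+\delta)s^2/\ln s\le l\le n$, inequality (3) with $\theta=1$ gives
$$\ln P(\hat D_l\le l^{-1}\ln n)\le(2+o(1))\sigma^2\lambda^2-(2-o(1))\,l\ln s\le-l$$
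when $n$ is large, uniformly in $l$. Summing over $l$ proves the bound on $K$.

For the converse, let $l=\lfloor(\sigma^2/4-\delta)s^2/\ln s\rfloor+1$. Then $l\le n^{2/3}$ for large $n$, the assumptions of Theorem 1 hold, and $s_*/s\to(1/4-\delta/\sigma^2)^{1/2}<1/2$. An upper confidence bound $U$ with the stated property would give a test $I\{U\ge l\}$ contradicting Theorem 1(b). ■

**Proof of Corollary 1(b):** Let $s=\max(M(X)+1,\lceil4\ln n\rceil)$ and $\eta=1/4$, so that $r=4s$ and $\lambda=2s$. Take $c_1\ge1$ and consider any $l$ with $c_1(M(X)+1)\sqrt n/\ln n\le l\le n$. For large $n$,
$$s\le\Big(\frac{l}{c_1\sqrt n}+5\Big)\ln n\le l\,n^{-0.4}.$$
Put $H=\ln(en/l)$ and $\theta=1.2H/\ln(n/s)$. Since $\ln(n/s)\ge H-1+0.4\ln n$ and $1\le H\le1+\ln n$, we have $\theta\le\min(1,3H/\ln n)$.

Apply (3) with $x=l^{-1}\ln n$. The first term is at most $24sH=o(lH)$, and the second equals $-0.4\,lH$. As $lH\le n$, the third is at most
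$$9\sigma^2\theta^2s^2\le162\sigma^2H^2\Big(\frac{l^2}{c_1^2n}+25\Big)\le\Big(\frac{162\sigma^2}{c_1^2}+o(1)\Big)lH.$$
If $c_1$ is large, the probability is at most $e^{-l/5}$. Summing over $l$ proves the bound on $K$.

For the converse take $\gamma=1/2$, $N=n$ and $l=\lfloor n/J\rfloor$. There is a fixed $J$ for which the total variation distance in Lemma 2 is at most $1/2$ for all large $n$. Otherwise we could choose a counterexample with $n$ very large for each $J$, and this sequence would contradict the lemma.

For this $J$ we have $\epsilon\asymp n^{-1/2}$. By (4), there is a constant $c$ such that $M(X)+1\le c\sqrt n\ln n$ with probability tending to one under $\Pi_0$. Suppose that an upper confidence bound $U$ had the stated property with $c_2=1/(2cJ)$. The event $\{U\ge l\}$ would then have probability tending to zero under $\Pi_0$ and to one under $\Pi_1$, a contradiction. ■

## 8 Proof of Theorem 2

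We use the following facts about the Chebyshev polynomial $T_d$; see [16]. On $[-1,1]$ one has $|T_d|\le1=T_d(1)$ and $|T_d'|\le d^2=T_d'(1)$. The absolute values of its coefficients have sum at most $3^d$. Finally, a polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^d$ at any real $x$ outside that interval.

**Proof of (a):** Put $\eta=(\alpha-\beta)/5$. Let $d$ be the largest integer with $(9e^{\sigma^2})^d\le m^{1/10}$, so that $d\asymp\ln m$, and let $\tau=(ld)^{-1/2}$. Define
$$F(x)=\frac{1-T_d(x)}{d^2(1-x)}=\sum_{j<d}a_jx^j.$$
Then $F(1)=1$, and $0\le F(x)\le\min\{1,2/(d^2(1-x))\}$ on $[0,1)$. The numbers $d^2a_j$ are partial sums of the coefficients of $1-T_d$, so $\sum|a_j|\le3^d$ for $d\ge2$.

For a row $i$ and an $l$-set $B$ of columns, let $n_i$ be the number of 0s of $X$ in $\{i\}\times B$, and define
$$g_i(B)=\sum_{j<d}a_j\prod_{k\in B}\big(1-(1-e^{-j\tau})w_{ik}\big).$$
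By independence, $Eg_i(B)=F(e^{-\tau n_i})$. Each factor in the product has second moment at most $1+\sigma^2d^2\tau^2$, so
$$Eg_i(B)^2\le9^de^{\sigma^2d}\le m^{1/10}.$$
Let $G(B)$ be the average over $i$ of $g_i(B)\,I\{|g_i(B)|\le m^{1/5}\}$. The truncation changes the mean by at most $m^{-1/10}$. By Hoeffding's inequality,
$$P\Big(\max_B|G(B)-EG(B)|>\eta\Big)\le2n^l\exp\{-\eta^2m^{3/5}/2\}\to0. \tag{9}$$

If $I_\alpha(X)\ge l$, then some $B$ has $EG(B)\ge\alpha-o(1)$.

Suppose instead that $I_\beta(X)<s$, and fix $B$. A uniform $s$-subset of $B$ avoids the 0s of row $i$ with probability at least $(1-sn_i/l)_+$. Hence the average of these numbers over $i$ is less than $\beta$. We claim that
$$F(e^{-\tau n_i})\le(1-sn_i/l)_++\eta.$$
This is clear when $n_i\le\eta l/s$. Otherwise, as $1-e^{-x}\ge\min(x,1)/2$,
$$F(e^{-\tau n_i})\le\max\Big\{\frac{4}{d^2},\ \frac{4s}{\eta\sqrt{ld^3}}\Big\}\le\eta,$$
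provided that $m$ is large and $c_3$ is small. Thus $EG(B)\le\beta+\eta+o(1)$ for every $B$. By (9), both error probabilities of the test $I\{\max_BG(B)\ge(\alpha+\beta)/2\}$ tend to zero. ■

**Proof of (b):** Choose $\eta>0$ with $e^{-3\eta}>\alpha$, and put
$$d=\lceil4\ln m\rceil,\qquad b=\frac\sigma e\sqrt{\frac dl},\qquad a=\frac{\eta^2b}{d^2}.$$
Since $l\ge s$, we have $l\ge c_4^2\ln^3m$, and so $a<b<1$ for large $m$. Every polynomial $g$ of degree at most $d$ satisfies
$$|g(0)|\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^d\max_{[a,b]}|g|\le e^{3\eta}\max_{[a,b]}|g|.$$
By the Hahn–Banach and Riesz theorems there is a signed measure $\nu=\nu^+-\nu^-$ on $[a,b]$, of total variation at most $e^{3\eta}$, with $\int g\,d\nu=g(0)$ for all such $g$. Normalize $\nu^+$ and $\delta_0+\nu^-$ by their common mass. This gives probability measures $\pi_0$ and $\pi_1$ with the same first $d$ moments, such that $\pi_0$ is supported on $[a,b]$ and $\pi_1(\{0\})\ge e^{-3\eta}>\alpha$.

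Generate the rows of $X$ independently as follows. Draw $t$ from $\pi_0$ or from $\pi_1$, according to the hypothesis. Let each of the first $l$ entries be 0 independently with probability $t$, and set the remaining entries to 0.

Under $\pi_1$, the law of large numbers shows that $I_\alpha(X)\ge l$ with probability tending to one. Under $\pi_0$, every $s$-set has expected frequency at most $e^{-as}$, which is at most $\beta/2$ if $c_4$ is large. Hence $P(I_\beta(X)\ge s)\le2^le^{-m\beta^2/2}\to0$.

It remains to compare the observations. Take as reference measure the law of the first $l$ entries of a row of $Y$ when $t=0$. Under this measure the corresponding variables $w_1,\dots,w_l$ have mean 0 and variance $\sigma^2$, and the likelihood ratio for a given $t$ is $\prod_k(1+tw_k/\sigma^2)$. Expand the product and use the orthogonality of its monomials. The $j$th moments of $\pi_0$ and $\pi_1$ agree for $j\le d$ and differ by at most $b^j$ otherwise. The squared $L^2$ distance between the two mixture densities is therefore at most
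$$\sum_{j>d}\binom lj\Big(\frac b\sigma\Big)^{2j}\le\sum_{j>d}\Big(\frac{d}{ej}\Big)^j\le e^{-d}\le m^{-4}.$$
The total variation distance is thus at most $m^{-2}$ for one row, and at most $m^{-1}$ for all $m$ rows. ■

## 9 Proof of Theorem 3

Write $\epsilon_*=2\sigma\sqrt{\ln(n/l)/l}$. Since $\epsilon_*\to0$ and $Q_n(l,k)$ is non-increasing in $k$, it suffices to treat $0<t<\infty$. In this case $k^2/l\to0$ and $k/\ln n\to\infty$.

**Lower bound.** Fix $\delta>0$. By (1), every $l\times l$ submatrix $C$ satisfies
$$P\big(D(C)-\hat D(C)\ge(1+\delta)\epsilon_*\big)\le\exp\{-(2-o(1))(1+\delta)^2\,l\ln(n/l)\}.$$
There are at most $(en/l)^{2l}$ such submatrices, so with probability tending to one none of these events occurs. Let $\bar C$ minimize $\hat D$. By (2) and the relation $l^{-1}\ln n=o(\epsilon_*)$, we have $D(\bar C)\le(1+2\delta)\epsilon_*$ with probability tending to one, uniformly over $M(X)\ge l$.

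Sample $k$ rows and $k$ columns of $\bar C$ uniformly with replacement. A repetition occurs with probability at most $k^2/l\to0$, and in that case we return an arbitrary submatrix. Let $d_i$ be the fraction of 0s of $X$ in row $i$ of $\bar C$, and let $V$ be the fraction of these rows that equal 1 on all sampled columns. Given $\bar C$, two applications of Jensen's inequality show that the sampled entries of $X$ are all 1 with probability
$$EV^k\ge(EV)^k=\Big(\frac1l\sum_i(1-d_i)^k\Big)^k\ge(1-D(\bar C))^{k^2}.$$
Hence $\liminf Q_n(l,k)\ge e^{-(1+2\delta)t}$ for every $\delta>0$.

**Upper bound.** Fix $0<\gamma<1$ and an integer $J>p^{-2}$. Let $N=\lfloor n/J\rfloor$, and let $E_1,\dots,E_J$ be disjoint $N\times N$ submatrices. Define $\epsilon$ as in Lemma 2, so that $\epsilon=(\gamma+o(1))\epsilon_*$.

Under $P^{(0)}$, let all entries of $X$ be independently 0 with probability $\epsilon$. Under $P^{(j)}$, replace the entries in $E_j$ by an independent sample from $\Pi_1$. Then $M(X)\ge l$ under $P^{(j)}$. By Lemma 2, the laws of $Y$ under $P^{(0)}$ and $P^{(j)}$ differ by $o(1)$ in total variation.

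Let $\hat C$ be any procedure. There is a $j$ for which $|\hat C\cap E_j|$ has mean at most $k^2/J$ under $P^{(0)}$. Since $k/\ln n\to\infty$, Hoeffding's inequality and a union bound show that, with $P^{(0)}$-probability tending to one, every $k\times k$ submatrix of $Y$ has $(p+o(1))k^2$ entries equal to 0. Thus the event
$$\Omega=\big\{|\hat C\cap E_j|\le J^{-1/2}k^2,\ \text{ and } Y \text{ has }(p+o(1))k^2\text{ 0s in }\hat C\big\}$$
has probability at least $1-J^{-1/2}-o(1)$ under $P^{(0)}$. It depends only on $Y$ and the randomization of the procedure, so the same bound holds under $P^{(j)}$.

Work under $P^{(j)}$, and condition on $Y$ and the randomization. The entries of $X$ outside $E_j$ are then independent. With $\bar p=p+(1-2p)\epsilon$, such an entry is 0 with probability
$$\frac{\epsilon(1-p)}{\bar p}\ \text{ if its observed value is 0},\qquad\frac{\epsilon p}{1-\bar p}\ \text{ if its observed value is 1}.$$
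Both numbers are at most $\epsilon/p$, and their average with weights $p$ and $1-p$ is $(1+o(1))\epsilon$. On $\Omega$, these probabilities therefore sum over $\hat C\setminus E_j$ to at least $\epsilon k^2(1-p^{-1}J^{-1/2}-o(1))$. It follows that
$$P^{(j)}\big(D(\hat C)=0\big)\le J^{-1/2}+\exp\{-\gamma t(1-p^{-1}J^{-1/2})\}+o(1),$$
uniformly over procedures. The left side is an average over matrices with $M(X)\ge l$, so the right side bounds $Q_n(l,k)$. Letting $n\to\infty$, and then $J\to\infty$ and $\gamma\to1$, completes the proof. ■
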